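\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\bm{A}}
\newcommand{\Y}{\hat{Y}}
\newcommand{\Ph}{\mathcal{P}_h}
\newcommand{\rot}{\nabla\times}

\begin{document}

\title{Sparse regularization of magneto-quasistatic coupled problems with optimal-order conditioning on quasi-uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the singular differential-algebraic equations obtained by discretizing 3D magneto-quasistatic field/circuit problems with lowest-order edge elements. Kerler-Back, Reis and Stykel regularize them by restricting the non-conducting unknowns to the span of a basis matrix. We determine how well conditioned the resulting time-stepping matrices can be if this basis is sparse. Our setting is a connected polyhedral conductor of any topology inside a polyhedron with connected boundary, quasi-uniform tetrahedral meshes of width $h$, and fixed time step and material data. First, we construct in linear time an orthonormal basis with linearly many nonzero entries for which the condition number is of order $h^{-2}$. No basis, sparse or dense, achieves a smaller order. Moreover, every eigenvalue of the regularized matrix lies within a mesh-independent factor of the corresponding nonzero eigenvalue of the singular matrix. The construction uses a circulation on the mesh edges instead of a spanning tree, and it retains the index and passivity properties of the original regularization. Next, we prove that three classical sparse choices lead to a condition number of order at least $h^{-4}$. These are bases of the original subspace with supports of diameter $O(h)$, fundamental cycle bases, and tree-cotree gauges in the non-conducting region.
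\end{abstract}

\section{Introduction}

At low frequencies, an electromagnetic device connected to a circuit is modelled by the magneto-quasistatic (MQS) equations for a magnetic vector potential. In the non-conducting part of the device, these equations fix the potential only up to a gradient. Edge elements reproduce this ambiguity, so that the semidiscretized 3D problem is a singular differential-algebraic equation (DAE).

The singularity can be handled while keeping all unknowns, for instance by grad-div regularization \cite{CleW02} or multilevel gauging \cite{Hip00}. Alternatively, the redundant unknowns can be removed. Tree-cotree gauging \cite{AlbR90,ManC95} does so by means of a spanning tree, and the method of \cite{TicBP02} expands the potential in loops around mesh faces. Kerler-Back, Reis and Stykel \cite{KerRS24}, building on the linear case \cite{KerS22}, restrict the non-conducting unknowns to the orthogonal complement of the kernel of the discrete curl. They show that the resulting quasilinear DAE has index one and is passive, and they base their model reduction method on it.

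The analysis in \cite{KerRS24} is valid for any basis of this complement. To form the regularized system, however, one needs a basis which is sparse and does not spoil the conditioning. An orthonormal basis of the complement preserves the nonzero eigenvalues, but it is in general dense. The deterioration caused by tree-based elimination is discussed in \cite{Iga01,Mun02}, and Boon \cite{Boo24} relates the performance of tree-based preconditioners to a Poincar\'e constant on the cotree space. We are not aware of a published elimination basis with linearly many nonzero entries that provably preserves the size of the eigenvalues on unstructured 3D meshes.

Our first contribution is such a basis for quasi-uniform meshes. We orient the edges by a circulation and impose at each node one linear condition on its \emph{outgoing} edges. Different conditions involve different unknowns, so an orthonormal basis can be written down directly. We prove that it changes every nonzero eigenvalue by at most a constant factor and gives the best possible order $h^{-2}$ of the condition number. For the field part of the matrix, the factor does not depend on the time step or on the material parameters. The underlying Friedrichs inequality needs only shape regularity. Our second contribution is a lower bound of order $h^{-4}$ for local bases and fundamental cycle bases of the complement used in \cite{KerRS24}, and for every tree-cotree gauge in the non-conducting region.

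The construction combines several known ideas. The circulation is a variant of a nowhere-zero flow \cite{Tut54}. We use the fact that the symmetric part of the Laplacian of an Eulerian directed graph is an undirected Laplacian, see, e.g., \cite{CohKPPSV16}. Our summation by parts imitates the treatment of drifts with a bounded stream function \cite{Osa87}, and the basis vectors are unbalanced Haar vectors \cite{GirS97}.

Section~\ref{sec:model} describes the model and the class of regularizations. Section~\ref{sec:fem} collects properties of the finite element method (FEM) model and the limits that apply to all bases. The new regularization is analyzed in Section~\ref{sec:circ}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:concl} discusses the scope of the results.

\textbf{Notations.} We write $|\cdot|$ for the Euclidean and spectral norms and $\|\cdot\|_U$ for the $L^2$-norm on $U$, with $\|\cdot\|=\|\cdot\|_\Omega$. The open ball with centre $\xi$ and radius $d$ is $B(\xi,d)$. For a symmetric positive semidefinite matrix $S$, $\lambda_k(S)$ is the $k$-th smallest eigenvalue and $\mu_k(S)$ is the $k$-th smallest positive eigenvalue. For definite $S$, we put $\kappa_k(S)=\lambda_{\max}(S)/\lambda_k(S)$, so that $\kappa_1$ is the condition number. The constants in $\lesssim$ and $\asymp$ depend only on the domains and on the regularity constants of the mesh family. Those in $\lesssim_*$ may also depend on the time step, the material and winding data, and a fixed index $k$. No constant depends on $h$, on the state or on the chosen basis.

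\section{Model problem}\label{sec:model}

As in \cite{KerRS24}, the vector potential $\A$, the currents $\bm i$ and the voltages $\bm v$ of $m$ windings satisfy
\[
\tfrac{\partial}{\partial t}(\sigma\A)+\rot\bigl(\nu(\cdot,|\rot\A|)\rot\A\bigr)=\chi\,\bm i,
\qquad
\tfrac{\rm d}{{\rm d}t}\int_\Omega\chi^T\A\,{\rm d}\xi+R\,\bm i=\bm v,
\]
and $\A$ has vanishing tangential trace on $\partial\Omega$. The following assumption holds throughout.

\begin{assumption}[Domains, data, meshes]\
\begin{enumerate}[a)]
\item $\Omega,\Omega_C\subset\R^3$ are bounded connected Lipschitz polyhedra, $\overline\Omega_C\subset\Omega$, and $\partial\Omega$ is connected. We set $\Omega_I=\Omega\setminus\overline\Omega_C$.
\item On $\Omega_C$, $\sigma=\sigma_C>0$ and $\nu=\nu_C(\zeta)$. On $\Omega_I$, $\sigma=0$ and $\nu=\nu_I>0$. The map $\zeta\mapsto\nu(\xi,\zeta)\zeta$ has a monotonicity constant $m_\nu>0$ and a Lipschitz constant $L_\nu$, and $m_\nu\le\nu\le L_\nu$.
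\item $R=R^T$ is positive definite, and $\chi=\rot\gamma$ columnwise with $\gamma\in H^1(\Omega;\R^{3\times m})$.
\item $\mathcal T_h$ is a shape-regular family of conforming tetrahedral meshes of $\Omega$ which resolve $\Omega_C$.
\end{enumerate}
\end{assumption}

We write $h_e$, $h_f$ and $h_T$ for the diameters of edges, faces and elements, and $h=\max h_T$. The family is \emph{quasi-uniform} if $h_T\gtrsim h$ for all elements. This property is assumed only where stated.

\subsection{FEM discretization}

A node is called \emph{conducting} if it lies in $\overline\Omega_C$, and \emph{free} if it lies in $\Omega_I$. An edge $e$ runs from $e^-$ to $e^+$. A vector $a\in\R^{n_e}$ contains the edge integrals of a lowest-order N\'ed\'elec field $\A_a\in H_0(\mathrm{curl},\Omega)$, and we set $a_e=0$ for $e\subset\partial\Omega$. We split $a$ into $a_1\in\R^{n_1}$, which belongs to the edges in $\overline\Omega_C$, and the remainder $a_2\in\R^{n_2}$. Vectors in $\R^{n_2}$ are identified with their extensions by zero. Let $c_{fe}\in\{0,\pm1\}$ be the face-edge incidence numbers, and let $C_d=[C_1\;\,C_2]$ be the corresponding discrete curl matrix. Scaling gives
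\begin{equation}\label{eq:scale}
\|\A_a\|_T^2\asymp h_T\sum_{e\subset T}a_e^2,\qquad
\|\rot\A_a\|_T^2\asymp h_T^{-1}\sum_{f\subset T}(C_da)_f^2 .
\end{equation}

After elimination of the currents, the FEM model reads \cite[Sect.~3]{KerRS24}
\begin{equation}\label{eq:DAE}
\tfrac{\rm d}{{\rm d}t}\bigl(M_\sigma+XR^{-1}X^T\bigr)a=-K(a)a+XR^{-1}\bm v .
\end{equation}
Here, $M_\sigma=\diag(M_{11},0)$ satisfies $a^TM_\sigma a=\sigma_C\|\A_a\|^2_{\Omega_C}$, the curl-curl matrix has the form $K(a)=C_d^TM_\nu(C_da)C_d$, and $X=C_d^T\Upsilon$ is given by $X^Ta=\int_\Omega\gamma^T\rot\A_a\,{\rm d}\xi$.

Let $\Ph\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, and let $\Ph^C$ be the subspace of functions that are constant on $\Omega_C$. The field $\nabla p$ has the coefficients $(Gp)_e=p(e^+)-p(e^-)$. Since $\partial\Omega$ and $\Omega_C$ are connected, we have
\begin{equation}\label{eq:ker}
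\ker(C_d)=G\Ph,\qquad \ker(C_2)=G\Ph^C .
\end{equation}
Consider the multigraph $\mathcal G$ formed by the $n_2$ edges belonging to $a_2$, in which all conducting nodes are merged into a vertex $v_C$ and all nodes on $\partial\Omega$ into a vertex $v_0$. By \eqref{eq:ker}, $k_2=\dim\ker(C_2)$ is the number of vertices other than $v_0$, and $\im(C_2^T)$ is the cycle space of $\mathcal G$.

\subsection{Regularization}

\begin{definition}
A matrix $\Y\in\R^{n_2\times(n_2-k_2)}$ is called \emph{regularizing} if $\im(\Y)\oplus\ker(C_2)=\R^{n_2}$. We then set $V=\diag(I_{n_1},\Y)$ and $n_r=n_e-k_2$.
\end{definition}

The regularized system is obtained by substituting $a=Vx$ in \eqref{eq:DAE} and multiplying by $V^T$. In \cite{KerRS24}, it is required that $\im(\Y)=\im(C_2^T)$.

\begin{remark}\label{rem:same}
The regularized system depends on $\Y$ only through $C_2\Y$. Let $P$ be the orthogonal projector onto $\im(C_2^T)$. If $\Y$ is regularizing, then $P\Y$ is a basis matrix of $\im(C_2^T)$ with $C_2P\Y=C_2\Y$. Hence $\Y$ produces exactly the system of \cite{KerRS24} for the basis $P\Y$, which need not be computed. In particular, the results on index one (for $X_2=C_2^T\Upsilon$ of full column rank) and passivity in \cite[Sects.~3.2, 3.3]{KerRS24} carry over.
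\end{remark}

An implicit Euler step of size $\tau>0$ leads to linear systems with the matrix $V^THV$, where
\[
H=H_0+\tau^{-1}XR^{-1}X^T,\qquad H_0=\tau^{-1}M_\sigma+K,\qquad
a^TKb=\int_\Omega(\rot\A_a)^TN\,\rot\A_b\,{\rm d}\xi .
\]
We allow any measurable symmetric $N$ with $m_\nu I\le N\le L_\nu I$ and $N=\nu_II$ on $\Omega_I$. This covers $K(a)$ and, wherever it exists, the Jacobian of $K(a)a$. The lower right block $K_{22}$ of $H_0$ does not depend on the state. Both $H$ and $H_0$ have the kernel $\ker(C_2)$, and
\begin{equation}\label{eq:beta}
H_0\le H\le(1+\beta)H_0,\qquad \beta=\frac{|R^{-1}|}{\tau m_\nu}\sum_{j=1}^m\|\gamma_j\|^2 .
\end{equation}

\section{Properties of the FEM model}\label{sec:fem}

We begin with a known decomposition of edge element fields. The edge interpolation operator is denoted by $\Pi_h$.

\begin{lemma}\label{lem:reg}
For every $a\in\R^{n_e}$, we can write $\A_a=w+r+\nabla p$ with $w\in H_0^1(\Omega;\R^3)$, $p\in\Ph$ and
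\[
\|\nabla w\|+h^{-1}\|r\|\lesssim\|\rot\A_a\| .
\]
If $a_1=0$, then we can achieve in addition that $w=r=0$ on $\Omega_C$ and $p\in\Ph^C$.
\end{lemma}

\begin{proof}
On a bounded Lipschitz domain, the curl of an $H_0(\mathrm{curl})$ field is also the curl of an $H^1_0$ field $w$ with $\|\nabla w\|\lesssim\|\rot w\|$, see \cite[Thm.~4.9]{CosM10}. We apply this on $\Omega$ or, if $a_1=0$, on each component of $\Omega_I$. For an $H^1_0$ field whose curl is that of an edge element field, $\Pi_hw$ is well defined, has the same curl, and satisfies $\|w-\Pi_hw\|\lesssim h\|\nabla w\|$, see \cite[Lem.~4.6]{Hip02} and \cite[Lem.~2.1]{HipZ09}. Set $r=\Pi_hw-w$ and apply \eqref{eq:ker} to $\A_a-\Pi_hw$.
\end{proof}

Next, we show that the non-conducting region produces many eigenvalues at each scale, whatever the parameters of the conductor are.

\begin{lemma}\label{lem:window}
Let the meshes be quasi-uniform. There are constants $c_0,C_0,d_0>0$, depending only on the domains and the mesh constants, with the following property. If $h/d_0\le d\le d_0$ and $s=\nu_Ih/d^2$, then each of $H_0$ and $K_{22}$ has at least $c_0d^{-3}$ eigenvalues in $[s/C_0,\,C_0s]$.
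\end{lemma}

\begin{proof}
For small $d_0$, a fixed cube in $\Omega_I$ contains at least $c_0d^{-3}$ disjoint balls $B(\xi_i,d)$. Fix $u_0\in C_0^\infty(B(0,\frac12);\R^3)$ with $\rot u_0\ne0$. For a coefficient vector $\alpha$, put
\[
u(\xi)=\sum_i\alpha_i\,d^{-1/2}u_0\bigl((\xi-\xi_i)/d\bigr),\qquad \A_a=\Pi_hu .
\]
The interpolant of each summand is supported in its ball, and hence $a_1=0$. Scaling and the interpolation estimates for smooth fields give
\[
\|\rot u\|\asymp|\alpha|,\quad \|\rot\rot u\|\lesssim\frac{|\alpha|}{d},\quad
\|\A_a\|\lesssim d|\alpha|,\quad \|\rot(\A_a-u)\|\lesssim\frac hd|\alpha| .
\]
For small $d_0$, it follows that $a^TH_0a\asymp\nu_I|\alpha|^2$ and $|a|^2\lesssim d^2h^{-1}|\alpha|^2$. By \eqref{eq:scale}, all $b\in\R^{n_e}$ satisfy
\[
\nu_I^{-1}\,b^TH_0a=\int_\Omega\A_b\cdot\rot\rot u+(\rot\A_b)\cdot\rot(\A_a-u)\,{\rm d}\xi
\lesssim\frac{h^{1/2}}{d}|b||\alpha| .
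\]
Thus $s|a|^2+s^{-1}|H_0a|^2\le C_0\,a^TH_0a$ on a space of dimension at least $c_0d^{-3}$. Every $\mu\ge0$ outside $[s/C_0,C_0s]$ satisfies $s+s^{-1}\mu^2>C_0\mu$. Therefore, no nonzero vector of this space is orthogonal to all eigenvectors with eigenvalues in that interval. The same argument applies to $K_{22}$, because $a_1=0$ and $|K_{22}a_2|\le|H_0a|$.
\end{proof}

The following theorem gives the limits for arbitrary, possibly dense, bases. For tree-cotree gauges, the interlacing argument in part b) appears in \cite{Iga01}.

\begin{theorem}\label{th:limit}
Let the meshes be quasi-uniform, and let $\Y$ be regularizing.
\begin{enumerate}[\rm a)]
\item For small $h$, we have $\lambda_{\max}(V^THV)\gtrsim_*h^{-1}$ and $\kappa_1(V^THV)\gtrsim_*h^{-2}$.
\item If $\Y^T\Y=I$, then $\lambda_k(V^TSV)\le\mu_k(S)$ for $S\in\{H,H_0\}$ and $k=1,\dots,n_r$. Equality holds if, in addition, $\im(\Y)=\im(C_2^T)$.
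\end{enumerate}
\end{theorem}

\begin{proof}
The upper left block of $V^THV$ is that of $H$, and its diagonal entries are $\gtrsim_*h^{-1}$ by \eqref{eq:scale}. Let $p$ be the hat function of a node inside $\Omega_C$. Then $a=Gp$ satisfies $a_2=0$, $|a|\ge1$ and $a^THa=\tau^{-1}\sigma_C\|\nabla p\|^2\lesssim_*h$. This proves a). Cauchy's interlacing theorem gives $\lambda_k(V^TSV)\le\lambda_{k+k_2}(S)=\mu_k(S)$. In the last case, the columns of $V$ form an orthonormal basis of $\im(S)$, so equality holds.
\end{proof}

\section{Circulation-based regularization}\label{sec:circ}

Our aim is to reach both limits of Theorem~\ref{th:limit}, up to constants, with a sparse matrix.

\subsection{Construction of the basis}

Call a face \emph{admissible} if at most one of its nodes is conducting. Such a face belongs only to elements in $\Omega_I$. We define weights $\omega_e$ on all mesh edges, including those in $\partial\Omega$. Starting from $\omega=0$, we visit each admissible face $f$ once, in any order, and update
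\[
\omega_e\leftarrow\omega_e+c_{fe}s_f\quad\text{for the three edges of }f,\qquad s_f\in\{\pm h_f,\pm3h_f\},
\]
where $s_f$ is chosen such that the three new values satisfy $|\omega_e|\ge h_f$. This is possible because each edge forbids an open interval of length $2h_f$, and hence at most one of the four candidates. Finally, we reorient the edges such that $\omega_e\ge0$. This only changes signs of basis functions.

The last update of an edge gives $\omega_e\ge h_e$, and each edge lies in boundedly many faces. Therefore,
\begin{equation}\label{eq:omega}
\omega_e=\sum_{f\ \rm admissible}c_{fe}s_f,\qquad |s_f|\le3h_f,\qquad
\omega_e\asymp h_e\ \text{ on all edges of admissible faces},
\end{equation}
and $\omega_e=0$ on all other edges. Since the boundary of a face is closed, $\omega$ is a circulation, that is,
\begin{equation}\label{eq:circ}
\sum_e\omega_e\bigl(q(e^+)-q(e^-)\bigr)=0\quad\text{for all nodal values }q .
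\end{equation}

For a vertex $v\ne v_0$ of $\mathcal G$, let $O_v$ be the set of edges that start at $v$ and have $\omega_e>0$. We impose the gauge condition
\begin{equation}\label{eq:gauge}
\sum_{e\in O_v}\omega_e\,a_e=0 .
\end{equation}
There is one exception. A free node $v$ is called \emph{enclosed} if all its neighbours are conducting, in which case $\omega$ vanishes on all its edges. For such a node, $O_v$ consists of one arbitrary edge $e$ at $v$, and \eqref{eq:gauge} is replaced by $a_e=0$. The sets $O_v$ are pairwise disjoint and consist of edges of $\mathcal G$. Let $\mathcal Y\subset\R^{n_2}$ be the space defined by these $k_2$ conditions.

To obtain a basis of $\mathcal Y$, we bisect each $O_v$ recursively into halves of almost equal size until single edges remain. Let $\omega_J$ be the vector that equals $\omega$ on a set $J$ and vanishes elsewhere. With each bisection $J=J'\cup J''$ we associate the normalized multiple of
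\[
\omega_{J'}/|\omega_{J'}|^2-\omega_{J''}/|\omega_{J''}|^2 .
\]
This vector is orthogonal to $\omega_J$, while the vectors of earlier bisections are multiples of $\omega_J$ on $J$. A set $O_v$ of $\ell\ge1$ edges thus yields $\ell-1$ orthonormal solutions of its gauge condition. Together with the unit vectors of the edges that lie in no $O_v$, they form an orthonormal basis of $\mathcal Y$. We collect them in the matrix $\Y_\omega$ and set $V_\omega=\diag(I_{n_1},\Y_\omega)$.

\subsection{Stability of the gauge}

The analysis rests on the following bound for the gradient part of a gauged field.

\begin{lemma}\label{lem:key}
Let $a\in\R^{n_e}$ with $a_2\in\mathcal Y$, and let $a=b+G\phi$ with $\phi\in\Ph^C$. Then
\begin{equation}\label{eq:key}
\|\nabla\phi\|^2\lesssim\|\nabla\phi\|\,\|\A_b\|+\|\phi\|\,\|\rot\A_a\|_{\Omega_I}.
\end{equation}
\end{lemma}

\begin{proof}
We multiply \eqref{eq:gauge} by $\phi(v)$ and sum over the non-enclosed vertices $v\ne v_0$. Since $\phi$ is constant on the conductor and vanishes on $\partial\Omega$, this gives $\sum_e\omega_e\phi(e^-)a_e=0$, where the sum runs over all mesh edges. Furthermore,
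\[
2\phi(e^-)(G\phi)_e=\phi(e^+)^2-\phi(e^-)^2-(G\phi)_e^2 .
\]
Using \eqref{eq:circ} with $q=\phi^2$, we obtain the identity
\begin{equation}\label{eq:energy}
\frac12\sum_e\omega_e(G\phi)_e^2=\sum_e\omega_e\,\phi(e^-)\,b_e .
\end{equation}

We first bound the right-hand side. Choose a node $\xi_f$ of each admissible face. By \eqref{eq:omega} and $C_db=C_da$, the right-hand side equals
\[
\sum_{f\ \rm admissible}s_f\Bigl(\phi(\xi_f)(C_da)_f+\sum_{e\subset f}c_{fe}\bigl(\phi(e^-)-\phi(\xi_f)\bigr)b_e\Bigr).
\]
On an element $T\supset f$, we have $|s_f|\le3h_T$ and
\begin{align*}
|\phi(\xi_f)|&\lesssim h_T^{-3/2}\|\phi\|_T, & |(C_da)_f|&\lesssim h_T^{1/2}\|\rot\A_a\|_T,\\
|\phi(e^-)-\phi(\xi_f)|&\lesssim h_T^{-1/2}\|\nabla\phi\|_T, & |b_e|&\lesssim h_T^{-1/2}\|\A_b\|_T .
\end{align*}
The powers of $h_T$ cancel, and $T$ lies in $\overline\Omega_I$. By the Cauchy--Schwarz inequality, \eqref{eq:energy} is bounded by a constant times the right-hand side of \eqref{eq:key}.

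It remains to compare $\|\nabla\phi\|^2\asymp\sum_eh_e(G\phi)_e^2$ with the left-hand side of \eqref{eq:energy}. An edge with two conducting nodes contributes zero. An edge without conducting nodes lies in an admissible face, so that $\omega_e\asymp h_e$. Now let $e$ join a conducting node to a non-conducting node $v$. All such edges at $v$ have comparable lengths and the same value of $|G\phi|$, and there are boundedly many of them. Hence it suffices to control one.

If $v$ has a non-conducting neighbour, then the link of $v$, which is connected, contains an edge with exactly one conducting node. This edge and $v$ span an admissible face. So one of the edges from $v$ to the conductor has a weight comparable to its length. Otherwise $v$ is enclosed, and its selected edge $e$ satisfies $(G\phi)_e^2=|(G\phi)_e||b_e|$. The enclosed nodes therefore contribute at most a constant times $\|\nabla\phi\|\|\A_b\|$. This proves \eqref{eq:key}.
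\end{proof}

\begin{theorem}\label{th:stable}
The matrix $\Y_\omega$ is regularizing, and
\begin{equation}\label{eq:friedrichs}
\|\A_a\|\lesssim\|\rot\A_a\|+\|\A_a\|_{\Omega_C}\qquad\text{for all }a\in\im(V_\omega).
\end{equation}
If the meshes are quasi-uniform, then $V_\omega$ and $V_\omega^TH_0V_\omega$ have $O(n_e)$ nonzero entries, they can be computed from the mesh and $H_0$ in $O(n_e)$ operations, and
\[
\kappa_1(V_\omega^THV_\omega)\lesssim_*h^{-2}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:key} with $b=0$ shows that $\mathcal Y\cap\ker(C_2)=\{0\}$. Since $\mathcal Y$ is defined by $k_2$ conditions, it is a complement of $\ker(C_2)$.

Let $a\in\im(V_\omega)$, and denote the right-hand side of \eqref{eq:friedrichs} by $E$. Lemma~\ref{lem:reg} gives $\A_a=w+r+\nabla p$ with $\|w+r\|\lesssim E$, and hence $\|\nabla p\|_{\Omega_C}\lesssim E$. Let $\bar p$ be the mean of $p$ on $\Omega_C$. We extend $(p-\bar p)|_{\Omega_C}$ boundedly to $H_0^1(\Omega)$ and apply the Scott--Zhang operator \cite{ScoZ90}, with averaging faces in $\overline\Omega_C$ for conducting nodes and in $\partial\Omega$ for boundary nodes. The result $q\in\Ph$ satisfies $q=p-\bar p$ on $\Omega_C$ and $\|\nabla q\|\lesssim E$. Lemma~\ref{lem:key} now applies with $\phi=p-q\in\Ph^C$ and $\A_b=w+r+\nabla q$. Since $\|\phi\|\lesssim\|\nabla\phi\|$, it yields $\|\nabla\phi\|\lesssim E$, and \eqref{eq:friedrichs} follows.

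On quasi-uniform meshes, \eqref{eq:scale}, \eqref{eq:beta} and \eqref{eq:friedrichs} give $h|a|^2\lesssim_*a^THa\lesssim_*h^{-1}|a|^2$ on $\im(V_\omega)$. This bounds the condition number, because $V_\omega^TV_\omega=I$. The set $O_{v_C}$ has $O(h^{-2})$ edges, and all other sets $O_v$ have bounded size. Thus $O(h^{-2})$ rows of $V_\omega$ have $O(|\log h|)$ nonzero entries and the remaining rows have $O(1)$. The rows of $H_0$ have $O(1)$ nonzero entries as well. The number of entries and the work are therefore $O(h^{-3}+h^{-2}|\log h|^2)=O(n_e)$.
\end{proof}

Note that the remaining term $V_\omega^T(H-H_0)V_\omega$ has rank at most $m$ and can be kept in factored form.

\subsection{Spectrum of the regularized model}

We now show that the whole nonzero spectrum is preserved up to a constant factor.

\begin{theorem}\label{th:spectrum}
Let the meshes be quasi-uniform. There is a constant $c>0$, depending only on $\Omega$, $\Omega_C$ and the mesh constants, such that
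\begin{equation}\label{eq:spec}
c\,\mu_k(H_0)\le\lambda_k(V_\omega^TH_0V_\omega)\le\mu_k(H_0),\qquad k=1,\dots,n_r .
\end{equation}
With $\beta$ from \eqref{eq:beta} and $\mu_j(H)=0$ for $j\le0$, we also have
\begin{equation}\label{eq:specH}
c\,\max\Bigl\{\frac{\mu_k(H)}{1+\beta},\,\mu_{k-m}(H)\Bigr\}\le\lambda_k(V_\omega^THV_\omega)\le\mu_k(H),\qquad k=1,\dots,n_r .
\end{equation}
\end{theorem}

\begin{proof}
The upper bounds are contained in Theorem~\ref{th:limit}. To prove \eqref{eq:spec}, we divide $H_0$ by $\nu_I$ and may thus assume that $\nu_I=1$. Then $H_0=\diag(H_C,0)+K_I$ with a positive definite matrix $H_C$ and $a^TK_Ia=\|\rot\A_a\|^2_{\Omega_I}$. We abbreviate the eigenvalues in \eqref{eq:spec} by $\mu_k$ and $\lambda_k$. Let $n_\mu(t)$ and $n_\lambda(t)$ count those that are smaller than $t$.

Fix $t>0$ and put $j=\lfloor(t/h)^{3/2}\rfloor$. Each $a\in\im(V_\omega)$ has a unique decomposition $a=b+G\phi$ with $\phi\in\Ph^C$ and $b\perp\ker(H_0)$. We require $b$ to be orthogonal to the eigenvectors of $H_0$ with eigenvalues in $(0,t)$, and $\phi$ to be $L^2$-orthogonal to the first $j$ Dirichlet eigenfunctions of the Laplacian on $\Omega$. These are $n_\mu(t)+j$ linear conditions on $a$. By comparison with a cube containing $\Omega$, the next Dirichlet eigenvalue is $\gtrsim(j+1)^{2/3}\ge t/h$. Hence
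\[
t|b|^2\le a^TH_0a,\qquad \|\phi\|^2\lesssim\frac ht\|\nabla\phi\|^2 .
\]
Lemma~\ref{lem:key} and \eqref{eq:scale} then imply
\[
h|a|^2\lesssim\|\A_b\|^2+\|\nabla\phi\|^2\lesssim h|b|^2+\frac ht\,a^TK_Ia\le\frac{2h}{t}\,a^TH_0a .
\]
By the min-max principle, there is a constant $c_1>0$ such that
\begin{equation}\label{eq:count}
n_\lambda(c_1t)\le n_\mu(t)+j .
\end{equation}

Next, we absorb the term $j$. Let $L=\max\{1,C_0,c_0^{-2/3},d_0^{-2}\}$ and $c_2=d_0^2/L$. If $t<h$, then $j=0$. If $h\le t\le c_2/h$, then Lemma~\ref{lem:window} applies with $d=(h/(Lt))^{1/2}$ and $s=Lt$. It provides at least $c_0(Lt/h)^{3/2}\ge j$ eigenvalues of $H_0$ in $[t,L^2t]$. Therefore, \eqref{eq:count} gives
\[
n_\lambda(c_1t)\le n_\mu(2L^2t)\qquad\text{for }0<t\le c_2/h .
\]
For $t=\min\{\mu_k/(2L^2),\,c_2/h\}$, the right-hand side is at most $k-1$. We conclude that
\begin{equation}\label{eq:low}
\lambda_k\gtrsim\min\{\mu_k,\,h^{-1}\}.
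\end{equation}

It remains to treat the large eigenvalues. By Theorem~\ref{th:limit}~b), both $\lambda_k$ and $\mu_k$ are the $k$-th eigenvalue of a matrix $D+V^TK_IV$ with $V^TV=I$ and the same $D=\diag(H_C,0)\in\R^{n_r\times n_r}$. Since $0\le K_I\le c_3h^{-1}I$ by \eqref{eq:scale}, we get $\mu_k\le\lambda_k(D)+c_3/h\le\lambda_k+c_3/h$. If $\mu_k\ge2c_3/h$, then $\lambda_k\ge\mu_k/2$. Otherwise, \eqref{eq:low} yields $\lambda_k\gtrsim\mu_k$. This proves \eqref{eq:spec}.

Finally, $\lambda_k(V_\omega^THV_\omega)\ge c\,\mu_k(H_0)$ because $H\ge H_0$. We have $\mu_k(H_0)\ge\mu_k(H)/(1+\beta)$ by \eqref{eq:beta}. We also have $\mu_k(H_0)\ge\mu_{k-m}(H)$, since the two matrices have the same kernel and differ by a matrix of rank at most $m$. This gives \eqref{eq:specH}.
\end{proof}

\begin{remark}
The constant in \eqref{eq:spec} is independent of $\tau$. Letting $\tau\to0$, we obtain for the non-conducting block that $c\,\mu_k(K_{22})\le\lambda_k(\Y_\omega^TK_{22}\Y_\omega)\le\mu_k(K_{22})$ for $k=1,\dots,n_2-k_2$.
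\end{remark}

\section{Lower bounds for classical sparse bases}\label{sec:lower}

In this section, the meshes are quasi-uniform and $k\ge1$ is fixed. We bound $\kappa_k$ from below, which shows that the loss cannot be repaired by deflating a fixed number of small eigenvalues.

Put $\hat K=\Y^TK_{22}\Y$. By \eqref{eq:beta} and interlacing, we have
\begin{equation}\label{eq:block}
\kappa_k(V^THV)\gtrsim_*\kappa_k(\hat K).
\end{equation}
For small $h$, Lemma~\ref{lem:window} with a fixed $d$ provides a $k$-dimensional space $\mathcal Z\subset\im(C_2^T)$ such that
\begin{equation}\label{eq:Z}
z^TK_{22}z\lesssim_*h|z|^2\qquad\text{for all }z\in\mathcal Z .
\end{equation}

\subsection{Local bases}

\begin{definition}
Let $\rho\ge h$. A matrix $\Y$ is called \emph{$\rho$-local} if, for each column, the edges with nonzero entries either all lie in a closed ball of radius $\rho$ or all lie within distance $\rho$ of $\partial\Omega_I$.
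\end{definition}

Bases consisting of loops around faces are $h$-local, and so is $\Y_\omega$. The next theorem shows that no $h$-local basis of the subspace used in \cite{KerRS24} reaches the order $h^{-2}$, however its columns are scaled.

\begin{theorem}\label{th:local}
Let the meshes be quasi-uniform, let $k$ be fixed and $h$ small. Every $\rho$-local basis matrix $\Y$ of $\im(C_2^T)$ satisfies $\kappa_k(V^THV)\gtrsim_*\rho^{-4}$.
\end{theorem}

\begin{proof}
We split the columns of $\Y$ into blocks $\Y_i$. The block $\Y_0$ contains those supported within distance $2\rho$ of $\partial\Omega_I$, and $U_0$ denotes the $3\rho$-neighbourhood of $\partial\Omega_I$. Every other column is supported in a ball of radius $\rho$, on edges with two free nodes. We group these columns according to the cell of a cubic grid of width $\rho$ that contains the centre of the ball. For $i\ge1$, let $U_i$ be the ball of radius $3\rho$ concentric with the $i$-th cell. The sets $U_i$ have bounded overlap, and $\overline U_i$ contains the elements around the edges used by $\Y_i$.

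For $z\in\R^{n_2}$, write $\A_z=w+r+\nabla p$ as in Lemma~\ref{lem:reg}, with $p\in\Ph^C$ and $w,r$ extended by zero. Let $\bar w_0=0$, and let $\bar w_i$ be the mean of $w$ on $U_i$ for $i\ge1$. Set $\eta_i(z)=\|w+r-\bar w_i\|_{U_i}$. Poincar\'e's inequality on the balls and Hardy's inequality on $\Omega_I$ give
\[
\sum_i\eta_i(z)^2\lesssim\rho^2\|\nabla w\|^2+\|r\|^2\lesssim_*\rho^2\,z^TK_{22}z .
\]
Let $\phi_i\in\Ph^C$ have the values $\bar w_i\cdot\xi$ at the free nodes and vanish at all other nodes. On the edges used by $\Y_i$, the entries of $z-G(p+\phi_i)$ are the edge integrals of the elementwise N\'ed\'elec field $w+r-\bar w_i$. Every $y\in\im(\Y_i)$ is orthogonal to $G\Ph^C$. Hence \eqref{eq:scale} implies
\begin{equation}\label{eq:pair}
|y^Tz|\lesssim h^{-1/2}|y|\,\eta_i(z)\qquad\text{for all }y\in\im(\Y_i).
\end{equation}

Taking $z=y$ gives $|y|^2\lesssim_*h^{-1}\rho^2\,y^TK_{22}y$. With $\Lambda=\lambda_{\max}(\hat K)$, it follows that $|\Y_i|^2\lesssim_*h^{-1}\rho^2\Lambda$. A second application of \eqref{eq:pair} yields
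\[
|\Y^Tz|^2=\sum_i|\Y_i^Tz|^2\lesssim h^{-1}\sum_i|\Y_i|^2\eta_i(z)^2\lesssim_*h^{-2}\rho^4\Lambda\,z^TK_{22}z .
\]
Now let $z=\Y x\in\mathcal Z$. From $|z|^2\le|x||\Y^Tz|$ and \eqref{eq:Z}, we obtain $|z|^2\lesssim_*h^{-1}\rho^4\Lambda|x|^2$. Thus $x^T\hat Kx\lesssim_*h|z|^2\lesssim_*\rho^4\Lambda|x|^2$ on a space of dimension $k$. The assertion follows from \eqref{eq:block}.
\end{proof}

\subsection{Bases defined by spanning trees}

A spanning tree of $\mathcal G$ defines two regularizing matrices. The columns of the \emph{cotree matrix} are the unit vectors of the edges outside the tree. This is the tree-cotree gauge. The \emph{fundamental cycle matrix} is the basis matrix of $\im(C_2^T)$ whose rows outside the tree form the identity.

We need a simple counting argument. Call an element \emph{cut} by $p\in\Ph$ if the set of values of $p$ at its nodes is $\{0,1\}$. Then $|Gp|^2$ is at least a constant times the number of cut elements. Suppose that all nodal values of $p$ lie in $\{0,1\}$ and that $p=1$ on a fixed ball in $\Omega_C$. Every ray leaving this ball in a fixed direction meets a cut element, and the projection of an element along this direction has area $O(h^2)$. Hence
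\begin{equation}\label{eq:cut}
|Gp|^2\gtrsim h^{-2}.
\end{equation}

\begin{theorem}\label{th:cycle}
Let the meshes be quasi-uniform, let $k$ be fixed and $h$ small. For every spanning tree of $\mathcal G$, the fundamental cycle matrix satisfies $\kappa_k(V^THV)\gtrsim_*h^{-4}$.
\end{theorem}

\begin{proof}
We first show that all $y=\Y x$ satisfy
\begin{equation}\label{eq:rigid}
|y|^2\lesssim|x|^2+|C_2y|^2\lesssim_*|x|^2+h\,y^TK_{22}y .
\end{equation}
Fix a tree edge $e$ and consider the patch of elements containing a node of $e$. Suppose that an edge vector $y$ on this patch vanishes off the tree, has zero circulation around all faces, and has zero net outflow at each free node of $e$. We claim that $y_e=0$.

On each element, $y$ is the gradient of four nodal values, and its support contains no cycle. If $y$ does not vanish there, then exactly three of these values coincide. Indeed, three distinct values would give a triangle in the support, and two equal pairs would give a 4-cycle. So if $y_e\ne0$, there are a node $v$ of $e$ and an element whose three edges at $v$ carry the same outward value $\alpha\ne0$. An element adjacent across a face through $v$ shares two of these edges, and therefore has the same pattern. It follows that all edges at $v$ carry $\alpha$. They are then all tree edges, so $v$ is free, and its net outflow is nonzero. This contradiction proves the claim.

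Consequently, $y_e$ is a linear combination of the non-tree entries, circulations and outflows listed above. Only finitely many combinatorial configurations occur, so the coefficients are bounded. For $y=\Y x$, the outflows vanish, and the non-tree entries are zero or entries of $x$. Summation over the tree edges gives \eqref{eq:rigid}.

For $y\in\mathcal Z$ and small $h$, \eqref{eq:Z} and \eqref{eq:rigid} imply $|y|\lesssim_*|x|$. Hence $\lambda_k(\hat K)\lesssim_*h$. Next, remove an edge $e$ of the tree path from $v_C$ to $v_0$. Let $p\in\Ph^C$ be the nodal indicator of the component containing $v_C$, and let $x$ be the non-tree part of $Gp\in\R^{n_2}$. The only nonzero tree entry of $Gp$ is $(Gp)_e=\pm1$, so $|x|^2\gtrsim h^{-2}$ by \eqref{eq:cut}. For $y=\Y x$, we have $0=y^TGp=|x|^2\pm y_e$, and thus $|y|\ge|x|^2$. For small $h$, \eqref{eq:rigid} now gives $x^T\hat Kx\gtrsim_*h^{-1}|x|^4$. Therefore $\lambda_{\max}(\hat K)\gtrsim_*h^{-3}$, and \eqref{eq:block} yields the assertion.
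\end{proof}

For the tree-cotree gauge, we obtain the small eigenvalues from the coupling with the conductor. Accordingly, the next result concerns the full matrix and makes no claim about the block $\hat K$.

\begin{theorem}\label{th:tree}
Let the meshes be quasi-uniform, let $k$ be fixed and $h$ small. For every spanning tree of $\mathcal G$, the cotree matrix satisfies $\kappa_1(V^THV)\gtrsim_*h^{-4}$ and $\kappa_k(V^THV)\gtrsim_*h^{-3}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:limit}~a), it suffices to show that $\lambda_1\lesssim_*h^3$ and $\lambda_k\lesssim_*h^2$. The tree path from a vertex to $v_C$ ends in a conducting node, which we call its root. Conducting nodes are their own roots. Let $\xi_0\in\partial\Omega_C$ be the root of $v_0$. Given values $\psi$ at the conducting nodes with $\psi(\xi_0)=0$, define $p\in\Ph$ by assigning to each node the value of $\psi$ at its root. Then $a=Gp$ vanishes on the tree. Hence
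\[
a\in\im(V),\qquad a^THa=\tau^{-1}\sigma_C\|\nabla p\|^2_{\Omega_C}.
\]
If $\psi=1$ at all conducting nodes except $\xi_0$, then $\|\nabla p\|^2_{\Omega_C}\lesssim h$, while $|a|^2\gtrsim h^{-2}$ by \eqref{eq:cut}. Thus $\lambda_1\lesssim_*h^3$.

Now fix $3k+1$ disjoint balls $B(z_i,6\delta)\subset\Omega$ which are centred on a flat face of $\partial\Omega_C$ and meet $\Omega_C$ in half-balls. We keep $3k$ of them that do not contain $\xi_0$. For each, we construct $\psi\ne0$, supported in $B(z_i,4\delta)$, such that
\begin{equation}\label{eq:ratio}
\|\nabla p\|^2_{\Omega_C}\lesssim_*h^2|Gp|^2 .
\end{equation}

Suppose first that a conducting node $\xi\in B(z_i,4\delta)$ is the root of a node at distance at least $\delta$. Let $\psi$ be the indicator of $\xi$, so that $\|\nabla p\|^2_{\Omega_C}\lesssim h$. Each sphere about $\xi$ with radius $2h,4h,\ldots<\delta$ contains a point of a tree edge where $p=1$ and a point of the conductor where $p=0$. It therefore meets a cut element. These elements are distinct, so $|Gp|^2\gtrsim_*h^{-1}$.

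Otherwise, let $\psi$ be given by a fixed Lipschitz function that equals $1$ on $B(z_i,3\delta)$ and vanishes outside $B(z_i,4\delta)$. Then $\|\nabla p\|^2_{\Omega_C}\lesssim_*1$. A node in $B(z_i,2\delta)$ has its root either outside $B(z_i,4\delta)$ or at distance less than $\delta$. Its value is thus $0$ or $1$, and it is $0$ if the node lies more than $\delta$ above the face. Consider the outward normal segments of length $3\delta/2$ that start on the face within distance $\delta/2$ of $z_i$. For $h<\delta/4$, the function $p$ passes from $1$ to $0$ along each of them, and each meets a cut element. Hence $|Gp|^2\gtrsim_*h^{-2}$. This proves \eqref{eq:ratio} in both cases.

The resulting functions $p_1,\dots,p_{3k}$ are nonzero on disjoint sets of nodes. We normalize them by $|Gp_i|=1$. Each edge lies in the support of at most two vectors $Gp_i$. Their Gram matrix thus has trace $3k$ and norm at most $2$, so at least $k$ of its eigenvalues are $\ge\frac12$. On the corresponding space of coefficient vectors $\alpha$, the function $p=\sum_i\alpha_ip_i$ satisfies $|Gp|^2\ge\frac12|\alpha|^2$. At most four of the $p_i$ are nonzero on any element, so \eqref{eq:ratio} gives $\|\nabla p\|^2_{\Omega_C}\lesssim_*h^2|\alpha|^2$. Therefore $\lambda_k\lesssim_*h^2$.
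\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined the best conditioning that the regularization of \cite{KerRS24} can reach with a sparse basis on quasi-uniform meshes. For fixed data, the optimal order is $h^{-2}$. It is attained by the circulation-based matrix $\Y_\omega$, which is computed in linear time, preserves every nonzero eigenvalue up to a constant factor, and retains the index and passivity properties. Bases of $\im(C_2^T)$ with supports of diameter $O(h)$, fundamental cycle bases and tree-cotree gauges are worse by a factor of order at least $h^{-2}$.

The results concern lowest-order tetrahedral elements and a connected conductor. On meshes that are only shape-regular, we have proved the Friedrichs inequality \eqref{eq:friedrichs}, but not the comparison of eigenvalues. The $h^{-4}$ bounds cover the three classes named above and not all sparse bases of $\im(C_2^T)$. We have not computed the constants or carried out numerical experiments.

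\begin{thebibliography}{99}\small
\bibitem{AlbR90} R.~Albanese, G.~Rubinacci: Magnetostatic field computations in terms of two-component vector potentials. Int. J. Numer. Methods Eng. 29, 515--532 (1990)
\bibitem{Boo24} W.M.~Boon: Solvers for mixed finite element problems using Poincar\'e operators based on spanning trees. arXiv:2410.08830
\bibitem{CleW02} M.~Clemens, T.~Weiland: Regularization of eddy-current formulations using discrete grad-div operators. IEEE Trans. Magn. 38 (2002)
\bibitem{CohKPPSV16} M.B.~Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Sidford, A.~Vladu: Faster algorithms for computing the stationary distribution, simulating random walks, and more. Proc. FOCS (2016)
\bibitem{CosM10} M.~Costabel, A.~McIntosh: On Bogovski\u{\i} and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains. Math. Z. 265, 297--320 (2010)
\bibitem{GirS97} M.~Girardi, W.~Sweldens: A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. J. Fourier Anal. Appl. 3 (1997)
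\bibitem{Hip00} R.~Hiptmair: Multilevel gauging for edge elements. Computing 64, 97--122 (2000)
\bibitem{Hip02} R.~Hiptmair: Finite elements in computational electromagnetism. Acta Numer. 11, 237--339 (2002)
\bibitem{HipZ09} R.~Hiptmair, W.~Zheng: Local multigrid in $H(\mathrm{curl})$. arXiv:0901.0764
\bibitem{Iga01} H.~Igarashi: On the property of the curl-curl matrix in finite element analysis with edge elements. IEEE Trans. Magn. 37 (2001)
\bibitem{KerRS24} J.~Kerler-Back, T.~Reis, T.~Stykel: Regularization and passivity-preserving model reduction of quasilinear magneto-quasistatic coupled problems. arXiv:2411.14226
\bibitem{KerS22} J.~Kerler-Back, T.~Stykel: Balanced truncation model reduction for 3D linear magneto-quasistatic field problems. arXiv:1911.08798
\bibitem{ManC95} J.B.~Manges, Z.J.~Cendes: A generalized tree-cotree gauge for magnetic field computation. IEEE Trans. Magn. 31 (1995)
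\bibitem{Mun02} I.~Munteanu: Tree-cotree condensation properties. ICS Newsletter 9, 10--14 (2002)
\bibitem{Osa87} H.~Osada: Diffusion processes with generators of generalized divergence form. J. Math. Kyoto Univ. 27 (1987)
\bibitem{ScoZ90} L.R.~Scott, S.~Zhang: Finite element interpolation of nonsmooth functions satisfying boundary conditions. Math. Comp. 54, 483--493 (1990)
\bibitem{TicBP02} I.~Ti\v{c}ar, O.~B\'{\i}r\'o, K.~Preis: Vector potential expanded by edge basis functions associated with loops on finite-element facets. IEEE Trans. Magn. 38 (2002)
\bibitem{Tut54} W.T.~Tutte: A contribution to the theory of chromatic polynomials. Canad. J. Math. 6, 80--91 (1954)
\end{thebibliography}

\end{document}
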